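\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PQR}{\textsc{packed-qr}}
\newcommand{\PMM}{\textsc{packed-mm}}
\newcommand{\TSQR}{\textsc{tsqr}}
\newcommand{\ODQR}{\textsc{1d-caqr-eg}}
\newcommand{\TDQR}{\textsc{3d-caqr-eg}}

\title{Bandwidth-Optimal Parallel QR Decomposition\\
of Sufficiently Tall Matrices in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 3D algorithm of Ballard, Demmel, Grigori, Jacquelin, and Knight factors an $m\times n$
matrix on $P$ processors with bandwidth cost $O(n^2/q^\delta)$, where $q=nP/m$ and
$1/2\le\delta\le 2/3$. We show that for sufficiently tall matrices the best possible exponent
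is $\delta=1$. If $P\le n$ and $1\le q\le 2^{(\log P)^{1/5}}$, a Strassen-like algorithm
computes a Householder QR decomposition in exact arithmetic with bandwidth cost $O(mn/P)$,
and every algorithm needs $\Omega(mn/P)$ on evenly distributed input. The algorithm's
constants are far too large for practice. We also remove the bandwidth/latency tradeoff from
tall-skinny QR when $q\le1$ and $\log P\le n$, by changing only the schedule.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The communication needed to QR-decompose an $m\times n$ matrix, $m\ge n$, on $P\ge2$
processors depends on how $P$ compares with the aspect ratio. We write
\[ q=nP/m \qquad\text{and}\qquad \ell=\log(2q), \]
with logarithms to base two, so that a processor's share of the input is $mn/P=n^2/q$ words.
We present an algorithm, \PQR, whose bandwidth cost is proportional to this share even when
$q$ grows faster than every power of $\log P$.

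Costs are counted as in Ballard, Demmel, Grigori, Jacquelin, and Knight~\cite{BDGJK18}:
operations, words, and messages along critical paths. Their algorithm \TDQR\ moves
$O(n^2/q^\delta)$ words in $O(q^\delta(\log P)^2)$ messages for $\delta\in[1/2,2/3]$,
provided that $q=\Omega((\log P)^4)$ and $n$ is large enough. The exponent $2/3$ is optimal
among conventional algorithms~\cite{BCDHKS14}. We ask how far it can be raised when the
machine model and the output are kept but the algorithm is arbitrary.

\begin{theorem}
\label{thm:main}
Assume $P\le n$ and $1\le q\le 2^{(\log P)^{1/5}}$. In exact arithmetic, a QR decomposition
of any row-cyclically distributed $m\times n$ matrix can be computed, in Householder
representation, with either row of asymptotic costs:
\[
\begin{array}{c|c|c}
\text{\#\,operations} & \text{\#\,words} & \text{\#\,messages}\\\hline
\rule{0pt}{2.8ex} mn^2/P & mn/P & 2^{O(\ell^{9/2})}+\log P\\
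mn^2/P & \ell^{9/2}\cdot mn/P & q\,\ell+\log P
\end{array}
\]
\end{theorem}

The first row has $\delta=1$ and sends $P^{o(1)}$ messages. It sends $O(\log P)$ messages
if $\ell\le(\log\log P)^{1/5}$. For large $P$, the range of $q$ contains the interval
$1<q<(\log P)^4$, which falls between the two theorems of~\cite{BDGJK18}. The hypotheses
used there for \TDQR\ already imply $P=O(n)$.

No algorithm does better than the first row, whatever arithmetic it performs.

\begin{theorem}
\label{thm:lb}
Let $m\ge n\ge6$, and let each input entry start on exactly one processor. Consider any
algorithm, in the model of Section~\ref{sec:model}, that computes an exact R-factor of every
real $m\times n$ matrix. On some input, a processor that starts with $e$ entries sends and
receives at least
\[ \tfrac1{40}\min\bigl(e,\;mn-e,\;n^2\bigr) \]
words in total. In particular, if no processor starts with more than two thirds of the
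entries, the bandwidth cost is $\Omega(\min(mn/P,\,n^2))$.
\end{theorem}

Our main contribution is this pair of matching bounds. The upper bound rests on a way to
embed many products with one $K\times K$ matrix into a single convolution, so that the other
operands fill a constant fraction of it. The fraction is at least $1/6$ for every power of
two $K$, and the length of the convolution is only quasipolynomial in $K$. The length
determines the range of $q$ in Theorem~\ref{thm:main}. Shorter and sparser embeddings give
every $\delta<1$ over a polynomial range.

\begin{theorem}
\label{thm:delta}
For each fixed $\delta\in[1/2,1)$ there is $c\in(0,1)$ such that, if $P\le n$ and
$1\le q\le P^c$, the decomposition of Theorem~\ref{thm:main} can be computed with asymptotic
costs
\[
\begin{array}{c|c|c}
\text{\#\,operations} & \text{\#\,words} & \text{\#\,messages}\\\hline
\rule{0pt}{2.6ex} mn^2/P & n^2/q^\delta & q^\delta\ell+\log P
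\end{array}
\]
\end{theorem}

For $q\le1$, the algorithm \ODQR\ of~\cite{BDGJK18} lowers the bandwidth cost of tall-skinny
QR (\TSQR) from $O(n^2\log P)$ to $O(n^2)$ and raises its latency cost to $O((\log P)^2)$.
A much simpler argument shows that the extra messages are unnecessary.

\begin{theorem}
\label{thm:tsqr}
Assume $q\le1$ and $\log P\le n$. Suppose each processor owns at least $n$ and at most
$O(m/P)$ rows, and one processor owns the first $n$ rows. Then \TSQR\ with Householder
reconstruction can be scheduled on a suitable tree with asymptotic costs
\[
\begin{array}{c|c|c}
\text{\#\,operations} & \text{\#\,words} & \text{\#\,messages}\\\hline
\rule{0pt}{2.6ex} mn^2/P & n^2 & \log P
\end{array}
\]
\end{theorem}

Sections~\ref{sec:qr} and~\ref{sec:model} fix the matrix representations and the machine
model. Section~\ref{sec:mm} develops the multiplication subroutine. We then analyze the two
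algorithms, taking the simpler one first: pipelined \TSQR\ in Section~\ref{sec:tsqr} and
\PQR\ in Section~\ref{sec:pqr}. Section~\ref{sec:lb} proves the lower bound, and
Section~\ref{sec:discussion} treats earlier work and limitations.

\section{QR Decomposition}
\label{sec:qr}

We first recall the required output (Section~\ref{sec:prelim}). We then observe that it can
be described using only $n\times n$ matrices (Section~\ref{sec:compressed}).

\subsection{QR Preliminaries}
\label{sec:prelim}

Let $\M A$ be a complex $m\times n$ matrix of any rank. A QR decomposition of $\M A$ in
\emph{Householder representation} is a triple $(\M V,\M T,\M R)$ such that
\[ \M Q=\M I-\M V\M T\M V^H \text{ is unitary}\qquad\text{and}\qquad
   \M Q^H\M A=\begin{bmatrix}\M R\\ \M 0\end{bmatrix}. \]
Here $\M V$ is $m\times n$ and unit lower trapezoidal, while $\M T$ and $\M R$ are
$n\times n$ and upper triangular. If $(\M V_1,\M T_1)$ and $(\M V_2,\M T_2)$ represent
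$\M Q_1$ and $\M Q_2$, then $\M Q_1\M Q_2$ is represented by~\cite{SV89,EG00}
\begin{equation}
\label{eq:merge}
\M V=\begin{bmatrix}\M V_1&\M V_2\end{bmatrix},\qquad
\M T=\begin{bmatrix}\M T_1&-\M T_1\M V_1^H\M V_2\M T_2\\ \M 0&\M T_2\end{bmatrix}.
\end{equation}

\subsection{Compressed Representations}
\label{sec:compressed}

Write $\M A=\left[\begin{smallmatrix}\M D\\ \M B\end{smallmatrix}\right]$ with $\M D$ square.
Four $n\times n$ matrices $(\M L,\M X,\M T,\M R)$ form a \emph{compressed decomposition} of
$\M A$ if
\[ \left(\begin{bmatrix}\M L\\ \M B\M X\end{bmatrix},\ \M T,\ \M R\right) \]
is a QR decomposition of $\M A$ in Householder representation.

\begin{lemma}
\label{lem:compressed}
Given only $\M D$ and $\M N=\M B^H\M B$, one processor can compute a compressed
decomposition of $\M A$ in $O(n^3)$ operations.
\end{lemma}

\begin{proof}
We run Householder's algorithm. At step $j$, let $c$ be column $j$ of the current matrix with
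its first $j-1$ entries set to zero. If $\|c\|=0$, put $v_j=e_j$. Otherwise put
\[ v_j=\frac{c+\sigma\|c\|e_j}{c_j+\sigma\|c\|}, \]
where $\sigma=c_j/|c_j|$, or $\sigma=1$ if $c_j=0$. The reflection
$\M I-2v_jv_j^H/(v_j^Hv_j)$ fixes $e_1,\dots,e_{j-1}$ and maps $c$ to a multiple of $e_j$.
We apply it to the current matrix and extend $\M T$ by~\eqref{eq:merge}.

The columns of $\M A$ and the vectors $e_1,\dots,e_n$ have the form
$\left[\begin{smallmatrix}u\\ \M Bx\end{smallmatrix}\right]$ with $u,x\in\mathbb C^n$.
Hence so does every vector formed above, and we store it as a pair $(u,x)$. Individual
entries are only read or changed within $u$. The inner product of $(u,x)$ and $(u',x')$ is
$u^Hu'+x^H\M Nx'$. Each step therefore takes $O(1)$ matrix--vector products and rank-one
updates of order at most $n$. The pairs representing $v_1,\dots,v_n$ are the columns of
$\M L$ and $\M X$.
\end{proof}

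\section{Computation Model}
\label{sec:model}

We use the model of~\cite{BDGJK18}. There are $P$ processors with unlimited memories. A word
holds one complex number. The operations are $+,-,\times,\div$, conjugation, and square roots
of nonnegative reals, all exact. Each processor runs a deterministic program of operations,
sends, and receives. It may branch on the sign of a real value that it holds, and the
length of its run is bounded in terms of $m$, $n$, and $P$. These tasks form a DAG, ordered
within each processor and from each send to the matching receive. The arithmetic, bandwidth,
and latency costs are the largest numbers of operations, words, and messages on any path.

All processors execute our algorithms' phases in the same order, and no message crosses
between phases. A path thus visits the phases in order, so their costs add. In a
\emph{round}, each processor sends at most one message and then receives at most one. A round
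with messages of at most $w$ words costs $O(w)$ words and $O(1)$ messages.

We need four collectives from~\cite[Lemma~1]{BDGJK18}. On $p$ processors with blocks of $w$
words, \textsc{gather} and \textsc{scatter} cost $O(pw)$ words, while \textsc{broadcast} and
\textsc{reduce} cost $O(w+p)$ words and operations. Each costs $O(\log p)$ messages.

We also need the Walsh--Hadamard transform. Let $\Gamma=\mathbb Z_2^d$. For matrix-valued
functions $a,b$ on $\Gamma$ with conformable values, define
\[ \hat a(\chi)=\sum_{g\in\Gamma}(-1)^{\chi\cdot g}a(g),\qquad
   (a*b)(g)=\sum_{h\in\Gamma}a(h)\,b(g+h). \]
Then $\widehat{a*b}=\hat a\,\hat b$ pointwise, and transforming twice multiplies by $2^d$.
A convolution therefore takes three transforms, a scaling, and $2^d$ independent matrix
products.

\begin{lemma}
\label{lem:wht}
Index $2^d$ processors by $\Gamma$, and let processor $g$ own a block $a(g)$ of $w\ge2^d$
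words. For any integer $r\in[1,d]$, each processor $\chi$ can obtain $\hat a(\chi)$ at a cost
of $O(dw)$ operations, $O(rw)$ words, and $O(r2^{d/r})$ messages.
\end{lemma}

\begin{proof}
Divide the $d$ coordinates into $r$ sets of size at most $\lceil d/r\rceil$, and transform
along one set at a time. For a set of size $t$, the processors that agree outside it form
subcubes of size $2^t$. Cut each block into $2^t$ pieces of at most $2w/2^t$ words. In
$2^t-1$ rounds, the $i$th processor of each subcube collects the $i$th pieces from that
subcube. It transforms them locally in $O(tw)$ operations, and the exchange is reversed.
\end{proof}

\section{Packed Matrix Multiplication}
\label{sec:mm}

A 3D multiplication replicates the tall operand about $q^{1/3}$ times. To avoid this, we have
each processor multiply a linear combination of blocks taken from many different rows. This
section arranges the blocks so that the unwanted cross terms never reach an output.

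\subsection{Packings}

A \emph{$(K,L,d)$-packing} consists of $2KL$ distinct points
\[ y_{s,i},\ z_{s,j}\in\Gamma=\mathbb Z_2^d\qquad(s\in[L],\ i,j\in[K]) \]
and a labeling $\lambda:\Gamma\to[K]^2\cup\{\bot\}$ such that
\begin{equation}
\label{eq:packing}
\lambda(y_{s,i}+z_{s',j})=\begin{cases}(i,j)&\text{if }s=s',\\ \bot&\text{if }s\ne s'.\end{cases}
\end{equation}
Its \emph{density} is $\theta=KL/2^d$. This is the simultaneous double product property of
Cohn, Kleinberg, Szegedy, and Umans~\cite{CKSU05}, with the added requirements that all the
points be distinct and that the labels agree across $s$.

\begin{lemma}
\label{lem:conv}
Fix a $(K,L,d)$-packing. Let $\M A$ and $\M B$ be partitioned into $L\times K$ equal blocks
and $\M X$ conformally into $K\times K$ blocks. Put $\M X_\bot=\M 0$, and let the functions
below vanish where they are not specified.
\begin{enumerate}
\item[(a)] If $a(y_{s,i})=\M A_{si}$ and $x(g)=\M X_{\lambda(g)}$, then
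$(\M A\M X)_{sj}=(a*x)(z_{s,j})$.
\item[(b)] If $a(y_{s,i})=(\M A_{si})^H$ and $b(z_{s,j})=\M B_{sj}$, then
$(\M A^H\M B)_{ij}=\sum_{g:\,\lambda(g)=(i,j)}(a*b)(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $(a*x)(z_{s,j})=\sum_{s',i}\M A_{s'i}\,x(y_{s',i}+z_{s,j})$, which is
$\sum_i\M A_{si}\M X_{ij}$ by~\eqref{eq:packing}. In (b), the product
$(\M A_{si'})^H\M B_{s'j'}$ is added into $a*b$ at the point $y_{s,i'}+z_{s',j'}$. That point
has label $(i,j)$ exactly when $s=s'$, $i'=i$, and $j'=j$.
\end{proof}

\subsection{Dense Packings}

We alternate two constructions. The first enlarges $K$ but lowers the density, as
in~\cite[Lemma~4.2]{CKSU05}. The second restores the density.

\begin{lemma}
\label{lem:ops}
\begin{enumerate}
\item[(a)] A $(K,L,d)$-packing and a $(K',L',d')$-packing, of densities $\theta$ and
$\theta'$, yield a $(KK',LL',d+d')$-packing of density $\theta\theta'$.
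\item[(b)] For any integer $t\ge1$, a $(K,L,d)$-packing of density $\theta<1/2$ yields a
$(K,L'',td)$-packing of density $t\theta(1-2\theta)^{t-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the points $(y_{s,i},y'_{s',i'})$ and $(z_{s,j},z'_{s',j'})$. Give $(g,g')$ the
label $((i,i'),(j,j'))$ if $\lambda(g)=(i,j)$ and $\lambda'(g')=(i',j')$. Give it the label
$\bot$ if either component has that label. Distinctness and~\eqref{eq:packing} hold
componentwise.

(b) Let $Y$ and $Z$ be the sets of $y$-points and $z$-points, and let
$N=\Gamma\setminus(Y\cup Z)$. The new group is $\Gamma^t$. The index $s$ is replaced by a
triple $(h,\nu,s)\in[t]\times N^{t-1}\times[L]$. Its points are obtained by inserting
$y_{s,i}$, or $z_{s,j}$, into the tuple $\nu$ at position $h$. Each new point has exactly one
component outside $N$. It thus determines $h$, $\nu$, and the inserted point, so the new
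points are distinct. Give $g\in\Gamma^t$ the label $\lambda(g_h)$ if it has exactly one
nonzero component $g_h$, and the label $\bot$ otherwise.

Now add a $y$-point with index $(h,\nu,s)$ to a $z$-point with index $(h',\nu',s')$. At
position $h$ the first point lies in $Y$ and the second in $Z\cup N$, so the sum is nonzero
there. Symmetrically, it is nonzero at position $h'$. If $h\ne h'$, or if $h=h'$ and
$\nu\ne\nu'$, the sum has at least two nonzero components and its label is $\bot$. Otherwise
its only nonzero component is $y_{s,i}+z_{s',j}$, and the old labeling gives the required
value. The new density is $tKL|N|^{t-1}/2^{td}=t\theta(1-2\theta)^{t-1}$.
\end{proof}

\begin{lemma}
\label{lem:dense}
For every integer $\kappa\ge1$ there is a packing with
\[ K=2^\kappa,\qquad \tfrac16\le\theta\le\tfrac14,\qquad 3\kappa\le d\le66\,\kappa^{9/2}. \]
\end{lemma}

\begin{proof}
For $\kappa=1$, take $L=1$, the $y$-points $000,100$, and the $z$-points $001,011$ in
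$\mathbb Z_2^3$. The four sums are distinct, so they can be labeled as required, and
$\theta=1/4$.

For $\kappa\ge2$, apply Lemma~\ref{lem:ops}(a) to the packings for $\lceil\kappa/2\rceil$ and
$\lfloor\kappa/2\rfloor$. The result has density $x\in[1/36,1/16]$. Then apply
Lemma~\ref{lem:ops}(b) with $t=11$, which gives density $f(x)=11x(1-2x)^{10}$. On this
interval $f$ increases up to $x=1/22$ and then decreases. Moreover
\[ f(1/36)>0.172,\qquad f(1/16)>0.180,\qquad f(1/22)<0.193. \]
Hence the density stays in $[1/6,1/4]$.

The dimensions satisfy $d_1=3$ and
$d_\kappa=11(d_{\lceil\kappa/2\rceil}+d_{\lfloor\kappa/2\rfloor})$. By induction,
$3\kappa\le d_\kappa\le3\cdot22^{\lceil\log\kappa\rceil}\le66\,\kappa^{\log22}$, and
$\log22<9/2$.
\end{proof}

Thus an $L\times K$ matrix can be multiplied by a $K\times K$ matrix with at most $6KL$
bilinear multiplications, where $\log L=O((\log K)^{9/2})$.

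\subsection{Parallel Algorithm}

Let $\rho=\lceil n/K\rceil$. An $n\times n$ matrix is \emph{tiled} if it is padded with zeros
to order $K\rho$ and its $K^2$ tiles of order $\rho$ lie on $K^2$ fixed, distinct processors.

\begin{lemma}
\label{lem:mm}
Fix a $(K,L,d)$-packing of density $\theta$ with
\begin{equation}
\label{eq:hyp}
8\le K^3\le2^d\le P\le n\le m,
\end{equation}
and an integer $r\in[1,d]$. Put $w=mn/(\theta P)+n^2/K^2$. Let $\M A$ and $\M B$ be
row-cyclic $m\times n$ matrices, and let $\M X$ be tiled. Then $\M A\M X$ (row-cyclic) and
$\M A^H\M B$ (tiled) can be computed with
\[ O(wn/K)\text{ operations},\qquad O(rw)\text{ words},\qquad
   O(r2^{d/r}+K+\log P)\text{ messages}. \]
\end{lemma}

\begin{proof}
Form $\lfloor P/2^d\rfloor$ disjoint \emph{teams} of processors, each indexed by $\Gamma$.
Call a processor a \emph{holder} if its index is a $y$-point. There are at least $\theta P/2$
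holders.

\smallskip\noindent\textbf{Distribution.}
Divide all $P$ processors into groups of size at most $\lceil2/\theta\rceil$, with one holder
in each, and \textsc{gather} each group's rows of $\M A$ to its holder. After padding with
zeros, each holder has
\[ \mu=\lceil2/\theta\rceil\,\lceil m/P\rceil=O\bigl(m/(\theta P)\bigr) \]
rows of length $K\rho\le2n$. For each team and each $s$, the holders
$y_{s,1},\dots,y_{s,K}$ now exchange $\mu\times\rho$ pieces in $K-1$ rounds. Afterward
$y_{s,i}$ owns the $i$th block column of their combined rows. We call this
$K\mu\times\rho$ block $\M A_{si}$. The cost so far is $O(w)$ words and $O(K+\log P)$
messages.

\smallskip\noindent\textbf{The product $\M A\M X$.}
For each $(i,j)$, consider the processors, in all teams, whose index has label $(i,j)$. These
$K^2$ \emph{classes} are nonempty and disjoint. In one round, send each tile $\M X_{ij}$ to a
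member of its class, and then \textsc{broadcast} it within the class. Each team evaluates the
convolution of Lemma~\ref{lem:conv}(a). Processor $z_{s,j}$ sends its result to $y_{s,j}$,
and the distribution is reversed.

\smallskip\noindent\textbf{The product $\M A^H\M B$.}
Distribute $\M B$ in the same way as $\M A$, and let $y_{s,j}$ send $\M B_{sj}$ to $z_{s,j}$.
Each team evaluates the convolution of Lemma~\ref{lem:conv}(b). A \textsc{reduce} within
class $(i,j)$ sums over both $g$ and the teams, and so yields tile $(i,j)$ of $\M A^H\M B$.
One more round delivers the tiles to their owners.

\smallskip\noindent\textbf{Costs.}
Every block has $K\mu\rho$ or $\rho^2$ words, and both sizes are $O(w)$. By~\eqref{eq:hyp},
$K\mu\rho\ge n\ge P$ and $\rho^2\ge n^{4/3}\ge P$. Hence the collectives cost $O(w)$ words,
and Lemma~\ref{lem:wht} applies to all the transforms. Each processor performs at most one
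block product, in $O(w\rho)$ operations. The transforms take $O(dw)$ operations, and
$d\le2^{2d/3}\le n/K$ since $d\ge3$.
\end{proof}

We call this algorithm \PMM.

\section{Pipelined TSQR}
\label{sec:tsqr}

We now prove Theorem~\ref{thm:tsqr}. The arithmetic is that of \TSQR~\cite{DGHL12} followed by
Householder reconstruction~\cite{BDGJKN15}. The point is that a triangular factor can be
forwarded before it is finished.

Number the processors from $1$, with processor $1$ owning the first $n$ rows. The children of
processor $p$ are $2p$ and $2p+1$, when these exist. The tree has height
$h=\lfloor\log P\rfloor$. Cut $[n]$ into at most $h$ consecutive \emph{strips} of size at most
$b=\lceil n/h\rceil$.

\subsection{Upsweep}

Each processor first factors its own rows,
$\M A_p=\M Q_p\left[\begin{smallmatrix}\M R_p\\ \M 0\end{smallmatrix}\right]$. A leaf sets
$\bar{\M R}_p=\M R_p$ and $\bar{\M Q}_p=\M I$. Any other processor uses Householder's
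algorithm to compute
\[ \begin{bmatrix}\M R_p\\ \bar{\M R}_{2p}\\ \bar{\M R}_{2p+1}\end{bmatrix}
   =\bar{\M Q}_p\begin{bmatrix}\bar{\M R}_p\\ \M 0\end{bmatrix}, \]
omitting the block of a missing child.

The $j$th reflection acts only on row $j$ of the first triangle and on rows $1,\dots,j$ of
the others. Indeed, by induction the earlier reflections have not touched any row numbered
above $j$ in any triangle, so those rows are still zero in column $j$. Consequently the first
$j$ rows of $\bar{\M R}_p$ can be completed from the first $j$ rows of the children's factors.

A processor at depth $t$ handles strip $s$ in step $s+h-t$. It performs the reflections in
that strip and sends the finished rows to its parent. Left and right children send in
separate rounds. The parent needs these rows one step later.

\subsection{Downsweep}

Starting from $\M G_1=\M I$, each processor computes
\[ \begin{bmatrix}\M G'_p\\ \M G_{2p}\\ \M G_{2p+1}\end{bmatrix}
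   =\bar{\M Q}_p\begin{bmatrix}\M G_p\\ \M 0\end{bmatrix} \]
and passes the lower blocks to its children. Columns are independent here, so a processor at
depth $t$ can handle the columns of strip $s$ in step $s+t$. Finally it forms
$\M W_p=\M Q_p\left[\begin{smallmatrix}\M G'_p\\ \M 0\end{smallmatrix}\right]$. These blocks
make up a matrix $\M W$ with orthonormal columns and $\M A=\M W\bar{\M R}_1$.

Let $\M W_0$ be the leading $n\times n$ block of $\M W$. As in~\cite{BDGJKN15}, processor $1$
computes an LU factorization $\M W_0+\M S=\M L\M U$ without pivoting. The diagonal unitary
matrix $\M S$ is chosen during the elimination: $\M S_{jj}$ is the phase of the $j$th pivot
before $\M S_{jj}$ is added, or $1$ if that pivot is zero. Thus $|\M U_{jj}|\ge1$. The output
is
\[ \M V=\left(\M W+\begin{bmatrix}\M S\\ \M 0\end{bmatrix}\right)\M U^{-1},\qquad
   \M T=\M U\M S^H\M L^{-H},\qquad \M R=-\M S\bar{\M R}_1. \]
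Substitution gives $\M V^H\M V=\M T^{-1}+\M T^{-H}$, so $\M I-\M V\M T\M V^H$ is unitary. Its
first $n$ columns are $-\M W\M S^H$, so the output is a QR decomposition of $\M A$. To form
$\M V$, we send $\M U$ down the tree by strips, on the same schedule as the $\M G_p$, and solve
locally.

\subsection{Concluding the Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:tsqr}]
Each of the three passes over the tree has at most $2h$ steps. A step costs $O(bn^2)$
operations, $O(bn)$ words, and $O(1)$ messages. Since $hb\le n+h\le2n$, the passes cost
$O(n^3)$ operations, $O(n^2)$ words, and $O(\log P)$ messages. The remaining work is local and
takes $O(mn^2/P)$ operations. Finally, $n^3\le mn^2/P$ because $q\le1$.
\end{proof}

\section{Packed QR}
\label{sec:pqr}

\PQR\ (Algorithm~\ref{alg:pqr}) takes a row-cyclic matrix
$\M A=\left[\begin{smallmatrix}\M D\\ \M B\end{smallmatrix}\right]$. It returns $\M V$
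distributed like $\M A$, and $\M T$ and $\M R$ distributed like the first $n$ rows of $\M A$.
This is also the interface of \TDQR. The tall matrices occur only in six calls to \PMM.
Between these calls we compute a compressed decomposition from tiled $n\times n$ matrices.

\begin{algorithm}[ht]
\caption{$(\M V,\M T,\M R)=\PQR(\M A)$}
\label{alg:pqr}
\begin{algorithmic}[1]
\State Form the $m\times n$ matrices
  $\M E=\left[\begin{smallmatrix}\M I\\ \M 0\end{smallmatrix}\right]$ and
  $\tilde{\M A}=\left[\begin{smallmatrix}\M 0\\ \M B\end{smallmatrix}\right]$ locally.
\State $\M D=\M E^H\M A$,\quad $\M N=\tilde{\M A}^H\tilde{\M A}$. \Comment{\PMM}
\State $\M Y=\M I$,\quad $\M L=\M X=\M T=\M 0$.
\For{each panel $J$, from left to right}
\State $\M N'=(\M D_{J^+J})^H\M D_{J^+J}+(\M Y_{:J})^H\M N\M Y_{:J}$. \label{line:gram}
\State Compute $(\M L_{JJ},\M X',\M T_{JJ},\M R')$ from $\M D_{JJ}$ and $\M N'$ by
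  Lemma~\ref{lem:compressed}. \label{line:local}
\State $\M L_{J^+J}=\M D_{J^+J}\M X'$,\quad $\M X_{:J}=\M Y_{:J}\M X'$. \label{line:basis}
\State $\M T_{J^-J}=-\M T_{J^-J^-}\bigl((\M L_{:J^-})^H\M L_{:J}
  +(\M X_{:J^-})^H\M N\M X_{:J}\bigr)\M T_{JJ}$. \label{line:kernel}
\State $\M Z=(\M T_{JJ})^H\bigl((\M L_{:J})^H\M D+(\M X_{:J})^H\M N\M Y\bigr)$. \label{line:z}
\State $\M D=\M D-\M L_{:J}\M Z$,\quad $\M Y=\M Y-\M X_{:J}\M Z$. \label{line:update}
\EndFor
\State \Return $\M E\M L+\tilde{\M A}\M X$ and the first $n$ rows of $\M E\M T$ and
  $\M E\M D$. \Comment{\PMM}
\end{algorithmic}
\end{algorithm}

\subsection{Panel Steps}

The \emph{panels} are the at most $K$ consecutive subsets of $[n]$ given by the tiling. For a
panel $J$, we write $J^-$ and $J^+$ for the indices in $[n]$ before and after it. A colon
stands for all of $[n]$.

The loop maintains the following invariant. Before panel $J$, the basis
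$\left[\begin{smallmatrix}\M L_{:J^-}\\ \M B\M X_{:J^-}\end{smallmatrix}\right]$ and the kernel
$\M T_{J^-J^-}$ are a Householder representation of a unitary matrix $\M Q$ such that
\[ \M Q^H\M A=\begin{bmatrix}\M D\\ \M B\M Y\end{bmatrix}, \]
and the columns $J^-$ of this matrix vanish below the diagonal. This holds initially with
$\M Q=\M I$. We check one iteration.

\smallskip\noindent\textbf{(Lines~\ref{line:gram} and~\ref{line:local}):}
the part of the panel below $\M D_{JJ}$ is
$\M B'=\left[\begin{smallmatrix}\M D_{J^+J}\\ \M B\M Y_{:J}\end{smallmatrix}\right]$, and
$\M N'=(\M B')^H\M B'$. The owner of tile $(J,J)$ therefore obtains a compressed decomposition
of $\left[\begin{smallmatrix}\M D_{JJ}\\ \M B'\end{smallmatrix}\right]$.

\smallskip\noindent\textbf{(Line~\ref{line:basis}):}
the panel's basis is $\left[\begin{smallmatrix}\M L_{JJ}\\ \M B'\M X'\end{smallmatrix}\right]$.
Extended by zeros in the rows $J^-$, it equals
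$\left[\begin{smallmatrix}\M L_{:J}\\ \M B\M X_{:J}\end{smallmatrix}\right]$. With $\M T_{JJ}$,
it represents a unitary matrix $\M Q_J$.

\smallskip\noindent\textbf{(Line~\ref{line:kernel}):}
this is~\eqref{eq:merge} for the product $\M Q\M Q_J$.

\smallskip\noindent\textbf{(Lines~\ref{line:z} and~\ref{line:update}):}
these apply $\M Q_J^H$ to $\left[\begin{smallmatrix}\M D\\ \M B\M Y\end{smallmatrix}\right]$.
The columns $J$ become zero below the diagonal. The columns $J^-$ do not change, since they
vanish in every row on which $\M Q_J$ acts.

\smallskip
After the last panel, $\M D$ is upper triangular and $\M B\M Y=\M 0$. Hence
$(\M L,\M X,\M T,\M D)$ is a compressed decomposition of $\M A$, whatever its rank, and the
last line returns the corresponding Householder representation.

\subsection{Concluding the Analysis}

\begin{lemma}
\label{lem:pqr}
Under the hypotheses of Lemma~\ref{lem:mm}, \PQR\ has asymptotic costs
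\[
\begin{array}{c|c|c}
\text{\#\,operations} & \text{\#\,words} & \text{\#\,messages}\\\hline
\rule{0pt}{4ex}\dfrac{mn^2}{\theta KP}+\dfrac{n^3}{K^2}
& r\left(\dfrac{mn}{\theta P}+\dfrac{n^2}{K^2}\right)+\dfrac{n^2}{K}
& r2^{d/r}+K\log K+\log P
\end{array}
\]
\end{lemma}

\begin{proof}
Arrange $K^3\le P$ processors in a cube, with tile $(i,j)$ of every tiled matrix on processor
$(i,j,1)$. Submatrices made of whole tiles are selected by zeroing the other tiles. Sums are
local, and a conjugate transpose takes one round.

To multiply tiled matrices $\M F$ and $\M G$, send $\M F_{ik}$ to $(i,1,k)$ and
\textsc{broadcast} it to $(i,\cdot,k)$. Send $\M G_{kj}$ to $(1,j,k)$ and \textsc{broadcast}
it to $(\cdot,j,k)$. Multiply locally, and \textsc{reduce} along $(i,j,\cdot)$. Since
$\rho^2\ge K$, this costs $O(\rho^3)$ operations, $O(\rho^2)$ words, and $O(\log K)$ messages.

An iteration consists of $O(1)$ such steps and one use of Lemma~\ref{lem:compressed} at order
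at most $\rho$. The loop therefore costs $O(n^3/K^2)$ operations, $O(n^2/K)$ words, and
$O(K\log K)$ messages. Adding six applications of Lemma~\ref{lem:mm} gives the result.
\end{proof}

In both proofs below we may assume that $P$ exceeds any fixed constant. For bounded $P$, and
hence bounded $q$, it suffices to gather $\M A$ on one processor, factor it there, and scatter
the result. Note also that $q\le P$ implies $m\ge n$.

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $\kappa_0=\lceil6/(1-\delta)\rceil$, and let $j\ge1$ be least with
$2^{j\kappa_0}\ge q^\delta$. Take the product, by Lemma~\ref{lem:ops}(a), of $j$ copies of the
packing that Lemma~\ref{lem:dense} gives for $\kappa_0$. Then
\[ K=2^{j\kappa_0}=\Theta(q^\delta),\qquad
   1/\theta\le6^j\le K^{(1-\delta)/2},\qquad K^3\le2^d=O(q^C), \]
where $C\ge1$ depends only on $\delta$. With $c=1/(2C)$, condition~\eqref{eq:hyp} holds for
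large $P$.

Apply Lemma~\ref{lem:pqr} with $r=d=O(\ell)$. Since $\theta K\ge1$ and $K^2\ge q$, there are
$O(mn^2/P)$ operations. The number of words is
\[ O\!\left(\frac{\ell\,n^2}{q^{(1+\delta)/2}}+\frac{\ell\,n^2}{q^{2\delta}}
   +\frac{n^2}{q^\delta}\right)=O\!\left(\frac{n^2}{q^\delta}\right). \]
Since $r2^{d/r}=2d\le2\log P$, there are $O(q^\delta\ell+\log P)$ messages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the packing of Lemma~\ref{lem:dense} with $\kappa=\lceil\ell\rceil$. Then $2q\le K<4q$,
$\theta\ge1/6$, $K^3\le2^d$, and
\[ d=O(\ell^{9/2})=O\bigl((\log P)^{9/10}\bigr). \]
So~\eqref{eq:hyp} holds for large $P$. Lemma~\ref{lem:pqr} gives $O(mn^2/(qP))$ operations,
$O(r\,mn/P)$ words, and $O(r2^{d/r}+q\ell+\log P)$ messages. The first row of the theorem is
the case $r=1$, and the second is $r=d$.
\end{proof}

\section{Lower Bounds}
\label{sec:lb}

To prove Theorem~\ref{thm:lb}, we treat one processor as a first party and all the others
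together as a second party. The diagonal of the R-factor determines
\begin{equation}
\label{eq:phi}
\phi(\M A)=\tfrac12\ln\det(\M A^T\M A)=\sum_j\ln|\M R_{jj}|.
\end{equation}
Wherever the output is stored, $\phi$ is thus a sum of two terms, one known to each party. We
apply the following form of Abelson's bound~\cite{Ab80}.

\begin{lemma}
\label{lem:abelson}
Let $x$ and $y$ be real vectors near $x_0$ and $y_0$. Define real numbers
$\mu_1,\dots,\mu_k$ in turn, each by a formula $\mu_t=f_t(x,\mu_1,\dots,\mu_{t-1})$ or
$\mu_t=f_t(y,\mu_1,\dots,\mu_{t-1})$. Suppose $\phi(x,y)=\phi_1(x,\mu)+\phi_2(y,\mu)$, with
all these functions smooth. Then $\partial^2\phi/\partial x\,\partial y$ has rank at most $k$
at $(x_0,y_0)$.
\end{lemma}

\begin{proof}
At the base point, let $\mathcal U$ be the common kernel of the partial gradients
$\partial_xf_t$ for formulas of the first kind. Define $\mathcal V$ likewise from the
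$\partial_yf_t$. Their codimensions sum to at most $k$.

Fix $u\in\mathcal U$ and $v\in\mathcal V$, and substitute $x=x_0+\xi u$ and $y=y_0+\eta v$. We
claim that $\partial_\xi\mu_t$, $\partial_\eta\mu_t$, and $\partial_\xi\partial_\eta\mu_t$ all
vanish at $\xi=\eta=0$. Suppose this holds for earlier indices, and by symmetry let $f_t$ be
of the first kind. By the chain rule, $\partial_\xi\mu_t=\partial_xf_t\cdot u=0$. Every term
of the other two derivatives contains a factor $\partial_\eta\mu_{t'}$ or
$\partial_\xi\partial_\eta\mu_{t'}$ with $t'<t$, which proves the claim.

The same reasoning gives $\partial_\xi\partial_\eta\phi_1=\partial_\xi\partial_\eta\phi_2=0$.
So the mixed Hessian vanishes on $\mathcal U\times\mathcal V$, and its rank is at most the sum
of the codimensions.
\end{proof}

For the function~\eqref{eq:phi}, the rank is large however the entries are divided.

\begin{lemma}
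\label{lem:hessian}
Let $m\ge n\ge6$. Let $x$ consist of the entries of $\M A$ in a set
$\cE\subseteq[m]\times[n]$, and let $y$ consist of the others. For a dense set of real
matrices $\M A$ of full column rank,
\[ \operatorname{rank}\frac{\partial^2\phi}{\partial x\,\partial y}
   \ge\tfrac1{20}\min\bigl(|\cE|,\;mn-|\cE|,\;n^2\bigr). \]
\end{lemma}

The proof is in Appendix~\ref{sec:hessian}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Follow the tasks in a topological order, starting with an open ball of real inputs. At each
test or square root, the argument is a real-analytic function of $\M A$ on the current ball.
Shrink the ball so that the argument is either identically zero or nowhere zero. Replace any
square root of an identically zero argument by the constant $0$. After finitely many steps we
have a ball on which the execution is fixed and all values are analytic.

Let $\cE$ be the set of entries of the given processor, and choose a base point in the ball
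at which Lemma~\ref{lem:hessian} holds. There all divisors are nonzero, and all remaining
square roots have positive arguments. Interpret each square root as acting on the real part of
its argument. Then each party's values are smooth functions, near the base point, of its own
entries and of the real and imaginary parts of the words it has received.

If the processor sends and receives $w$ words in total, Lemma~\ref{lem:abelson} applies
to~\eqref{eq:phi} with $k=2w$. Lemma~\ref{lem:hessian} then gives the stated bound on $w$. The
processor's tasks form a path, so the bandwidth cost is at least $w$. For the last assertion,
take a processor with the most entries. It has $e\ge mn/P$ and $mn-e\ge mn/3$.
\end{proof}

The usual latency bound is also independent of the algorithm. If every path has at most $S$
messages, a computed value depends on the inputs of at most $2^S$ processors. Since
$|\M R_{11}|$ depends on every row, $S\ge\log P$ whenever each processor owns a row. Thus
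Theorem~\ref{thm:tsqr} attains both communication bounds at once. So does
Theorem~\ref{thm:main} when $\ell\le(\log\log P)^{1/5}$.

\section{Discussion}
\label{sec:discussion}

For $P\le n$ and $q\le2^{(\log P)^{1/5}}$, with the row distributions specified above, the
optimal bandwidth cost of exact QR decomposition is $\Theta(\min(mn/P,\,n^2))$. We now compare
this with earlier results.

\subsection{Comparison With Other Algorithms}

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c|c}
\emph{shape} & \emph{algorithm} & \emph{\#\,words} & \emph{\#\,messages}\\\hline\hline
\rule{0pt}{2.6ex}$q\ge1$ & \TDQR, $\delta\le2/3$ \cite{BDGJK18} & $n^2/q^\delta$ & $q^\delta(\log P)^2$\\
 & 3D CholeskyQR2 \cite{HS19} & $n^2/q^{2/3}$ & $q^{2/3}\log P$\\
 & \PQR, $\delta<1$ & $n^2/q^\delta$ & $q^\delta\ell+\log P$\\
 & \PQR, $\delta=1$ & $n^2/q$ & $2^{O(\ell^{9/2})}+\log P$\\
 & lower bound & $n^2/q$ & $\log P$\\\hline
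\rule{0pt}{2.6ex}$q\le1$ & \TSQR\ \cite{DGHL12,BDGJKN15} & $n^2\log P$ & $\log P$\\
 & \ODQR\ \cite{BDGJK18} & $n^2$ & $(\log P)^2$\\
 & pipelined \TSQR & $n^2$ & $\log P$\\
 & lower bound & $n^2$ & $\log P$
\end{tabular}
\caption{Asymptotic communication costs. Each row holds under the hypotheses of its own
theorem, and these hypotheses differ.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} collects the costs. The BSP algorithms of Tiskin~\cite{T07} and of
Solomonik et al.~\cite{SBDH17} have the same range of exponents as \TDQR. We know of no earlier
QR algorithm that comes within a constant factor of an algorithm-independent bandwidth bound
when $q$ is unbounded.

In outline, \PQR\ is closest to the algorithm of Hutter and Solomonik~\cite{HS19}, which also
forms a Gram matrix, factors a small matrix, and multiplies back. Their algorithm requires full
column rank and returns an explicit Q-factor. Keeping the first $n$ rows and compressing the
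others, as in Lemma~\ref{lem:compressed}, is an idea also used by Grigori and
Timsit~\cite{GT24}, with a random sketch in place of the Gram matrix.

For $q\le1$, CholeskyQR already attains $O(n^2)$ words and $O(\log P)$ messages~\cite{HS19}.
The interest of Theorem~\ref{thm:tsqr} is that it forms no Gram matrix. Its operations, and
hence its rounding errors, are those of \TSQR\ with Householder reconstruction on the same
tree. Pipelining is standard for broadcasts, and tiled QR algorithms overlap successive panels
in a similar way~\cite{BJLR11}.

The method of Section~\ref{sec:lb} is Abelson's~\cite{Ab80}. Luo and Tsitsiklis~\cite{LT93}
proved related two-party bounds for algebraic problems, including matrix inversion. What is
needed in addition is Lemma~\ref{lem:hessian}, which covers every distribution of a
rectangular matrix.

\subsection{Fast Matrix Multiplication}

\PQR\ does not contradict the bound $\Omega(n^2/q^{2/3})$ of~\cite{BCDHKS14}, because it does
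not form the scalar products that this bound counts. It is well known that Strassen-like
algorithms can communicate less~\cite{MT99,BDHLS12}. Fast rectangular multiplication was
applied to the arithmetic cost of QR by P.~A. Knight~\cite{Kn95}.

Let $\omega(a,b,c)$ be the exponent of multiplying matrices with dimensions $K^a$, $K^b$, and
$K^c$. Lotti and Romani~\cite{LR83}, following Coppersmith~\cite{Co82}, showed that
$\omega(t,1,1)-(t+1)\to0$ as $t\to\infty$. The exponent in Theorem~\ref{thm:delta} is what
their result leads one to expect, and we claim no improved bound on $\omega$. The recent bound
$\omega(1,1,1)\le9/4$~\cite{OAI26} and its rectangular extensions~\cite{Uz26,ABZ26} give
$\omega(a,b,c)=a+b$ when $c(a+b)\le ab$. No shape $(t,1,1)$ meets this condition. In any case,
a bound on an exponent leaves a factor $K^{o(1)}$ undetermined. Theorem~\ref{thm:main} needs
that factor to be constant, with $L$ controlled as in Lemma~\ref{lem:dense}.

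The embedding into a convolution comes from the group-theoretic approach to matrix
multiplication~\cite{CKSU05}. The use of one rare coordinate in Lemma~\ref{lem:ops}(b) recalls
the tribes function of Ben-Or and Linial~\cite{BL85}. Alternating it with products recalls
Valiant's probability amplification~\cite{Va84}.

\subsection{Limitations and Open Questions}

\PQR\ locates a limit of the model and is not a practical method. Already for $K=4$,
Lemma~\ref{lem:dense} uses teams of $2^{66}$ processors. We also make no claim about its
behavior in floating point, where forming $\M B^H\M B$ can lose accuracy. Neither objection
applies to pipelined \TSQR.

Theorem~\ref{thm:lb} holds for all shapes, but our upper bounds do not cover square matrices.
A packing of constant density with $d=O(\log K)$ would extend the bandwidth bound of
Theorem~\ref{thm:main} to $q\le P^c$. It would also give $\omega(t,1,1)=t+1$ for some finite
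$t$, which as far as we know is open.

Finally, we do not know whether $O(mn/P)$ words and $O(\log P)$ messages can be attained
together throughout the range of Theorem~\ref{thm:main}. The product of our bandwidth and
latency bounds is always $\Omega(n^2)$. They are therefore consistent with the tradeoff
conjectured in~\cite{BDGJK18}, which we do not address.

\begin{thebibliography}{BDGJKN15}

\bibitem[Abe80]{Ab80}
H.~Abelson. Lower bounds on information transfer in distributed computations.
\emph{J. ACM}, 27(2), 1980.

\bibitem[ABZ26]{ABZ26}
A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via polynomials: exposition
and barriers. arXiv:2610.30054, 2026.

\bibitem[BCDHKS14]{BCDHKS14}
G.~Ballard, E.~Carson, J.~Demmel, M.~Hoemmen, N.~Knight, and O.~Schwartz. Communication lower
bounds and optimal algorithms for numerical linear algebra. \emph{Acta Numerica}, 23, 2014.

\bibitem[BDGJK18]{BDGJK18}
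G.~Ballard, J.~Demmel, L.~Grigori, M.~Jacquelin, and N.~Knight. A 3D parallel algorithm for QR
decomposition. In \emph{SPAA}, 2018. arXiv:1805.05278.

\bibitem[BDGJKN15]{BDGJKN15}
G.~Ballard, J.~Demmel, L.~Grigori, M.~Jacquelin, N.~Knight, and H.~D. Nguyen. Reconstructing
Householder vectors from tall-skinny QR. \emph{J. Parallel Distrib. Comput.}, 85, 2015.

\bibitem[BDHLS12]{BDHLS12}
G.~Ballard, J.~Demmel, O.~Holtz, B.~Lipshitz, and O.~Schwartz. Graph expansion analysis for
communication costs of fast rectangular matrix multiplication. arXiv:1209.2184, 2012.

\bibitem[BJLR11]{BJLR11}
H.~Bouwmeester, M.~Jacquelin, J.~Langou, and Y.~Robert. Tiled QR factorization algorithms.
In \emph{SC}, 2011.

\bibitem[BL85]{BL85}
M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf
values. In \emph{FOCS}, 1985.

\bibitem[CKSU05]{CKSU05}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans. Group-theoretic algorithms for matrix
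multiplication. In \emph{FOCS}, 2005. arXiv:math/0511460.

\bibitem[Cop82]{Co82}
D.~Coppersmith. Rapid multiplication of rectangular matrices. \emph{SIAM J. Comput.}, 11(3),
1982.

\bibitem[DGHL12]{DGHL12}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou. Communication-optimal parallel and sequential
QR and LU factorizations. \emph{SIAM J. Sci. Comput.}, 34(1), 2012.

\bibitem[EG00]{EG00}
E.~Elmroth and F.~Gustavson. Applying recursion to serial and parallel QR factorization leads
to better performance. \emph{IBM J. Res. Dev.}, 44(4), 2000.

\bibitem[GT24]{GT24}
L.~Grigori and E.~Timsit. Randomized Householder QR. Preprint, 2024.

\bibitem[HS19]{HS19}
E.~Hutter and E.~Solomonik. Communication-avoiding CholeskyQR2 for rectangular matrices.
In \emph{IPDPS}, 2019. arXiv:1710.08471.

\bibitem[Kni95]{Kn95}
P.~A. Knight. Fast rectangular matrix multiplication and QR decomposition.
\emph{Linear Algebra Appl.}, 221, 1995.

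\bibitem[LR83]{LR83}
G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoret. Comput. Sci.}, 23, 1983.

\bibitem[LT93]{LT93}
Z.-Q. Luo and J.~N. Tsitsiklis. On the communication complexity of distributed algebraic
computation. \emph{J. ACM}, 40(5), 1993.

\bibitem[MT99]{MT99}
W.~F. McColl and A.~Tiskin. Memory-efficient matrix multiplication in the BSP model.
\emph{Algorithmica}, 24, 1999.

\bibitem[Ope26]{OAI26}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint,
\texttt{github.com/openai/math}, 2026.

\bibitem[SBDH17]{SBDH17}
E.~Solomonik, G.~Ballard, J.~Demmel, and T.~Hoefler. A communication-avoiding parallel
algorithm for the symmetric eigenvalue problem. In \emph{SPAA}, 2017. arXiv:1604.03703.

\bibitem[SV89]{SV89}
R.~Schreiber and C.~Van Loan. A storage-efficient WY representation for products of Householder
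transformations. \emph{SIAM J. Sci. Stat. Comput.}, 10(1), 1989.

\bibitem[Tis07]{T07}
A.~Tiskin. Communication-efficient parallel generic pairwise elimination.
\emph{Future Gener. Comput. Syst.}, 23(2), 2007.

\bibitem[Uzn26]{Uz26}
P.~Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494,
2026.

\bibitem[Val84]{Va84}
L.~G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5(3),
1984.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:hessian}}
\label{sec:hessian}

The minors of the mixed Hessian are rational functions of $\M A$. It therefore suffices to find
one matrix of full column rank at which the bound holds. Let $\bar\cE$ be the complement of
$\cE$, and let $e_i$ be the number of positions of $\cE$ in row $i$.

\subsection{Block Structure}

Put $\M G=\M A^T\M A$ and $\M A^+=\M G^{-1}\M A^T$. The derivative of $\phi$ in the direction
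$\M X$ is $\operatorname{tr}(\M A^+\M X)$. Differentiating again, in the direction $\M Y$,
gives
\[ \operatorname{tr}\bigl(\M G^{-1}\M Y^T(\M I-\M A\M A^+)\M X\bigr)
   -\operatorname{tr}(\M A^+\M Y\M A^+\M X). \]
Choose a set $I$ of $n$ rows. Let $\M A$ vanish outside these rows and equal an invertible
matrix $\M C$ on them. Writing $\M X_i$ for row $i$ of $\M X$ and $\M X_I$ for its rows in $I$,
the Hessian becomes
\[ \sum_{i\notin I}\M X_i\M G^{-1}\M Y_i^T-\operatorname{tr}(\M C^{-1}\M X_I\M C^{-1}\M Y_I). \]
Its $\cE\times\bar\cE$ submatrix is block diagonal, with one block for each row $i\notin I$ and
one for $I$. A generic $\M C$ maximizes the ranks of all the blocks at once, so we may bound
each rank using a different $\M C$.

\smallskip\noindent\textbf{A row outside $I$.}
Its block is an $e_i\times(n-e_i)$ submatrix of $\M G^{-1}=(\M C^T\M C)^{-1}$. We can make
$\M G^{-1}$ the Hilbert matrix, which is positive definite and has no zero minors. The block
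then has rank $\min(e_i,n-e_i)$.

\smallskip\noindent\textbf{The rows in $I$.}
Let $\cE_I$ and $\bar\cE_I$ be the positions of $\cE$ and $\bar\cE$ in these rows, and put
$a=\min(|\cE_I|,|\bar\cE_I|)$. Take $\M C$ to be a uniformly random permutation matrix. The
Hessian entry for positions $(i,j)$ and $(i',j')$ is then $-\M C_{ij'}\M C_{i'j}$. Each position
has exactly one partner for which this entry is nonzero. The rank of the block is thus the
number of partner pairs in $\cE_I\times\bar\cE_I$.

Two positions in different rows and different columns are partners with probability
$1/(n(n-1))$. For each position in the smaller set, at least $n^2/2-2(n-1)=(n-2)^2/2$ positions
of the larger set lie outside its row and column. Since $n\ge6$, the expected rank is at least
\[ a\cdot\frac{(n-2)^2}{2n(n-1)}\ge\frac a4. \]

Combining the blocks, a generic $\M C$ gives rank at least
\begin{equation}
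\label{eq:rank}
\sum_{i\notin I}\min(e_i,n-e_i)+\tfrac14\min\bigl(|\cE_I|,|\bar\cE_I|\bigr).
\end{equation}

\subsection{Choosing the Rows}

Call row $i$ \emph{heavy} if $e_i>n/2$ and \emph{light} otherwise. The statement is symmetric
in $\cE$ and $\bar\cE$, and no row is heavy for both. We may therefore assume that the number
$h$ of heavy rows is at most $m/2$.

Let $I$ contain $\min(h,\lfloor n/2\rfloor)$ heavy rows, and complete it with light rows. There
are enough light rows: if $h\le\lfloor n/2\rfloor$ then $m-h\ge n-h$, and otherwise
$m-h\ge h\ge\lceil n/2\rceil$. At least $n/2$ rows of $I$ are light, so
$|\bar\cE_I|\ge n^2/4$.

If $h>\lfloor n/2\rfloor$, then $|\cE_I|\ge\lfloor n/2\rfloor\,n/2\ge n^2/5$,
and~\eqref{eq:rank} is at least $n^2/20$. Otherwise every row outside $I$ is light,
and~\eqref{eq:rank} is at least
\[ |\cE|-|\cE_I|+\tfrac14\min\bigl(|\cE_I|,\,n^2/4\bigr)
   \ \ge\ \min\bigl(|\cE|/4,\;n^2/16\bigr). \]
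In both cases the bound of Lemma~\ref{lem:hessian} follows. \qed

\end{document}
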